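# Classifying the Homotopy Invariants Determined by Hodge Spectra of Connected Clique Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalues of Hodge Laplacians serve as topological features in graph learning. The zero eigenvalues give the Betti numbers, but it has been unclear how much more topology the other eigenvalues contain. We answer this question for connected clique complexes and the unnormalized Hodge Laplacians of all orders. The spectra determine the rational Betti numbers. If the complex is rationally acyclic, they also determine the alternating product of the orders of its homology groups. They determine no other homotopy invariant: any finitely many connected graphs that agree in these data become isospectral in every order after adding dominated vertices, which preserves the homotopy types. The proof has three parts. First, on 0-simplices, we determine which changes of spectrum arise from gluing contractible weighted graphs at a vertex. Second, we use these changes to match the alternating sum of the spectra over all orders. Third, we remove the weights and match each order by attaching cones.

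## 1 Introduction

Spectral features are a standard way to give a graph model global information. Hodge Laplacians extend them from nodes to edges, triangles and higher cliques, and are used in positional encodings [1, 2] and in topological data analysis [3]. Zhou, Wang and Zhang [1] study the test that compares the eigenvalues of these operators, which they call Hodge isospectra. They show that the spectrum of the Hodge 1-Laplacian separates some graphs that the 2-FWL test cannot. They also note that non-isomorphic graphs can be isospectral in all orders.

The usual reason for choosing Hodge Laplacians is topological, since the kernel of the $k$-th Laplacian has dimension equal to the $k$-th Betti number [4]. Betti numbers miss torsion, cup products and most of the fundamental group. One may hope that the many nonzero eigenvalues recover some of this information, and in one case they do: their alternating product separates every triangulated projective plane from every contractible complex. This leads to a discrete form of Kac's question [5]. Which homotopy invariants of a clique complex are determined by its Hodge spectra?

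In summary, we answer this question completely for connected graphs (Theorem 4.1). Besides the Betti numbers there is exactly one such invariant, and it is present only when all reduced Betti numbers vanish. That these data are determined by the spectra is classical. Our contribution is the converse, which constructs isospectral graphs with arbitrarily prescribed homotopy types whenever the data agree.

## 2 Related work

**Isospectrality and topological expressivity.** Non-isomorphic graphs with equal Hodge spectra appear in [6, 7], and strongly regular examples are studied in [8]. For manifolds, Sunada's method [9] gives isospectral spaces with a common finite cover. Bartel and Page [10] analyze how torsion and regulators compensate for each other in such pairs, and theirs is the closest work to our question. Spaces with a common cover have the same higher homotopy groups, so that method cannot yield Theorem 4.1. Eitan et al. [11] show that higher-order message passing misses homology and orientability. To our knowledge, the homotopy invariants determined by Hodge spectra have not been classified before.

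**Spectral tools.** Lemma 3.2 is a weighted form of the classical determinant formula for Reidemeister torsion [12]; see also [13]. Spectrum polynomials and the join formula are standard [14, 15]. Our vertex weights are those of King and Kohler [16]. Hayakawa [17] proved that replacing vertices by cliques simulates these weights exactly on an invariant subspace. Lemma 3.1(c) uses the same decomposition and also records the complementary spectrum. Gluing at a root to produce cospectral graphs goes back to Schwenk [18]. Realizing a polynomial through interlacing poles follows Fiedler [19], and Salez [20] realizes every totally real algebraic integer as a tree eigenvalue. We need to control the whole spectrum, in all orders at once. The covering argument in Appendix B.2 uses a standard relation among permutation representations, as in [9, 10].

## 3 Preliminary

**Graphs and Hodge Laplacians.** Graphs are finite and simple. The clique complex $\mathcal K(G)$ has boundary matrices $\mathbf B_k$ and Hodge Laplacians
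$$\mathbf L_k=\mathbf B_k^T\mathbf B_k+\mathbf B_{k+1}\mathbf B_{k+1}^T,\qquad \mathbf L_0=\mathbf B_1\mathbf B_1^T.$$
Two graphs are *Hodge isospectral* if their $\mathbf L_k$ have the same eigenvalues, with multiplicity, for every $k\ge0$.

A vertex is *dominated* if its closed neighborhood is contained in that of another vertex. We say that $G'$ *dismantles* to $G$ if $G$ arises from $G'$ by deleting dominated vertices one at a time. In that case $\mathcal K(G')$ collapses onto $\mathcal K(G)$ [21].

Betti numbers are rational. A finite connected complex $X$ is *rationally acyclic* if its Betti numbers vanish in all positive degrees. For such $X$, put
$$\tau(X)=\prod_{k\ge1}|H_k(X;\mathbb Z)|^{(-1)^{k+1}}.$$

**Weighted graphs.** Weights are used only inside the proofs. A *weighted graph* has a positive rational weight $w_v$ on each vertex, and an unweighted graph has all weights $1$. For a clique $\sigma$, let $\operatorname{lk}\sigma$ be the weighted graph induced on its common neighbors, so that $\operatorname{lk}\emptyset=G$.

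For $j\ge0$, let $C_j$ be the Euclidean space with an orthonormal basis of oriented cliques on $j$ vertices. The empty clique spans $C_0$. Define
$$d\sigma=\sum_{v\in\operatorname{lk}\sigma}\sqrt{w_v}\;v\wedge\sigma,\qquad \Delta=dd^*+d^*d.$$
The operator $d^*d$ is diagonally similar to a rational matrix. On $C_1$ it is the *node Laplacian* $M$, with $M_{vv}=\sum_{v'\sim v}w_{v'}$ and $M_{vv'}=-\sqrt{w_vw_{v'}}$ for $v\sim v'$.

**Spectra as formal sums.** We write a multiset of numbers $\lambda$ as the formal sum $\sum z^\lambda$. If all zeros and poles of $0\ne f\in\mathbb Q(x)$ are positive reals, put $\operatorname{div}f=\sum_\lambda\operatorname{ord}_\lambda(f)z^\lambda$. These sums form an abelian group $\mathcal A$. For $F=\sum c_\lambda z^\lambda\in\mathcal A$, define
$$\deg F=\sum c_\lambda\in\mathbb Z,\qquad \operatorname{tr}F=\sum c_\lambda\lambda\in\mathbb Q,\qquad \operatorname{Nm}F=\prod\lambda^{c_\lambda}\in\mathbb Q_{>0}.$$

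Throughout, $u=1+t$. By the Hodge decomposition, the *spectrum polynomial* of a weighted graph is
$$P_G(t,z):=\sum_j t^j\!\!\sum_{\lambda\in\operatorname{spec}(\Delta|C_j)}\!\!z^\lambda=\beta_G(t)+u\sum_{j\ge0}t^jS_j(G).\tag{1}$$
Here $\beta_G=\sum_j\tilde\beta_{j-1}t^j$ lists the reduced Betti numbers, and $S_j(G)\in\mathcal A$ is the nonzero spectrum of $d^*d$ on $C_j$. If $G$ is nonempty with total weight $n$, then $S_0(G)=z^n$. The empty graph has $P=\beta=1$.

For unweighted graphs, $\Delta|C_{k+1}=\mathbf L_k$ when $k\ge1$, and $\Delta|C_1$ is $\mathbf L_0$ plus the all-ones matrix. Hence Hodge isospectrality is equivalent to equality of spectrum polynomials.

Put $\varepsilon(G)=\beta_G(-1)=\sum_\sigma(-1)^{|\sigma|}$. Our main intermediate invariant is the *alternating spectrum*
$$T(G)=\sum_j(-1)^jS_j(G)-\sum_v\varepsilon(\operatorname{lk}v)\,z^{w_v}\in\mathcal A.$$

**Joins and blow-ups.** The join $G*H$ is the disjoint union together with all edges between $G$ and $H$. Suppose that all $mw_v$ are integers at least $2$. The *blow-up* $G^{(m)}$ is the unweighted graph obtained by replacing each $v$ by a clique of size $mw_v$, and completely joining the cliques of adjacent vertices. It dismantles to the underlying graph of $G$. "For sufficiently divisible $m$" means for all positive multiples of some positive integer.

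**Lemma 3.1.** *Let $G,H$ be weighted graphs.*

*(a) $P_{G*H}=P_GP_H$ and $T(G*H)=\varepsilon(G)T(H)+\varepsilon(H)T(G)$.*

*(b) If $G$ is unweighted, then $P=P_G$ satisfies the trace identity*
$$(z\partial_z-u\partial_u)P\big|_{z=1}=0.\tag{2}$$

*(c) We have*
$$P_{G^{(m)}}=\sum_\sigma P_{\operatorname{lk}\sigma}(t,z^m)\prod_{v\in\sigma}z^{mw_v}(u^{mw_v}-u).\tag{3}$$
*Moreover, $P_{G^{(m)}}\equiv\beta_G+u\,T(G)(z^m)\pmod{u^2}$, and $S_1(G^{(m)})\equiv S_1(G)(z^m)\pmod{\mathbb Z[z]}$.*

*(d) $\operatorname{tr}T(G)=0$, and $\deg T(G)$ depends only on $\beta_G$.*

**Regulators.** On the ordinary integer chain groups, declare the cliques orthogonal and give $\sigma$ squared length $\prod_{v\in\sigma}w_v^{-1}$. Real homology inherits the quotient metric. The *regulator* $R_k(G)$ is the squared covolume of the lattice $\tilde H_k(\mathcal K(G);\mathbb Z)/\text{torsion}$. It equals $1$ if this lattice is zero.

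**Lemma 3.2.** *For a connected weighted graph,*
$$\operatorname{Nm}T(G)=\prod_{k\ge1}\left(\frac{R_k(G)}{|\operatorname{Tors}H_k(\mathcal K(G);\mathbb Z)|^2}\right)^{(-1)^k}.$$
*In the rationally acyclic case this equals $\tau(\mathcal K(G))^2$.*

These two lemmas are proved in Appendix A. The results that follow are proved in Appendix B.

## 4 Topological expressivity of Hodge isospectra

**Theorem 4.1.** *For connected unweighted graphs $G_1,\dots,G_h$, the following are equivalent.*

1. *The complexes $\mathcal K(G_i)$ have the same Betti numbers and, if they are rationally acyclic, the same $\tau$.*
2. *There are pairwise Hodge isospectral unweighted graphs $G_1',\dots,G_h'$ such that $G_i'$ dismantles to $G_i$.*
3. *There are pairwise Hodge isospectral unweighted graphs $G_1',\dots,G_h'$ such that $\mathcal K(G_i')$ is homotopy equivalent to $\mathcal K(G_i)$.*

Every finite connected CW complex is homotopy equivalent to a clique complex, so the theorem covers all finite connected homotopy types.

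**Corollary 4.2.** *A homotopy invariant of connected clique complexes is determined by the spectra of $\mathbf L_0,\mathbf L_1,\dots$ if and only if it is a function of the Betti numbers and, in the rationally acyclic case, of $\tau$.*

The table gives examples. A model of a space is a graph whose clique complex has its homotopy type.

| Spaces | They differ in | Isospectral models exist |
|---|---|---|
| torus and $S^1\vee S^1\vee S^2$ | fundamental group, cup product | yes |
| $\mathbb{CP}^2$ and $S^2\vee S^4$ | rational cohomology ring | yes |
| Klein bottle and circle | torsion, Betti numbers mod 2 | yes |
| $\mathbb{RP}^3$ and $S^3$ | torsion | yes |
| $\mathbb{RP}^2\vee\Sigma\mathbb{RP}^2$ and a point | contractibility | yes |
| $\mathbb{RP}^2$ and a point | $\tau=2$ against $\tau=1$ | no |

**Corollary 4.3.** *A finitely presented group $\pi$ is the fundamental group of a clique complex that is Hodge isospectral to a contractible one if and only if $H_1(\pi;\mathbb Q)=H_2(\pi;\mathbb Q)=0$. In particular, every finite group occurs.*

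**Which features are covered.** By (1), Hodge isospectral graphs have the same singular values for each $\mathbf B_k$. Their chain complexes are therefore related by orthogonal changes of basis. So the graphs in Theorem 4.1 also agree in the spectra of the unnormalized inter-order matrices of [1], and in the summed diagonal of every filter $f(\mathbf L_k)$. The theorem makes no claim about normalized Laplacians, or about networks that process eigenvectors or return probabilities simplex by simplex.

## 5 Spectra on 0-simplices

**Responses.** A *rooted graph* is a connected weighted graph with a distinguished vertex $r$. Let $w=w_r$, and let $M^r$ be $M$ without row and column $r$. The *response* $N_G\in\mathbb Q(x)$ is defined by
$$\det(M-x)=-x\,(1+N_G(x))\det(M^r-x).\tag{4}$$
Two rooted graphs are *compatible* if they have the same root weight and the same response. For equal root weights $w$, the wedge $G\vee H$ identifies the roots to one vertex of weight $w$.

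Let $\mathcal V_w$ be the $\mathbb Q$-vector space of all $N\in\mathbb Q(x)$ of the form
$$N=\sum_{a>0}\frac{b_a}{a-x}\qquad\text{with}\qquad\sum_a b_a(a-w)=0.$$
For a response $N$ with root weight $w$, put
$$\rho_w(N)=\operatorname{div}(1+N)-z^{w(1+N(0))}+z^w.$$

**Lemma 5.1.** *Let $G,H$ have root weight $w$.*

*(a) $N_G\in\mathcal V_w$, the total weight of $G$ is $w(1+N_G(0))$, and $M_{rr}=\sum_a b_a$. The element $\rho_w(N_G)\in\mathcal A$ has degree $0$, norm $1$ and trace $\sum_a b_a-wN_G(0)$.*

*(b) $N_{G\vee H}=N_G+N_H$, and $P_{G\vee H}-P_G-P_H$ depends only on $w,N_G,N_H$.*

*(c) The defect $\delta(G,H):=T(G)+T(H)-T(G\vee H)$ equals*
$$\rho_w(N_G+N_H)-\rho_w(N_G)-\rho_w(N_H).$$
*Up to terms with rational exponents, it also equals $S_1(G\vee H)-S_1(G)-S_1(H)$.*

**Caps.** A *cap* is a rooted graph that dismantles to its root. If $C$ is a cap, then $G\vee C$ dismantles to $G$. Let $\mathcal C_w$ be the set of responses of caps with root weight $w$. It is closed under addition.

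**Lemma 5.2.** *Every element of $\mathcal V_w$ is a difference of two elements of $\mathcal C_w$.*

Let $\mathcal D\subseteq\mathcal A$ be the subgroup generated by the defects $\delta(C,C')$ of pairs of caps, over all root weights. The next theorem is the algebraic core of the paper.

**Theorem 5.3.** $\mathcal D=\{F\in\mathcal A:\deg F=0,\ \operatorname{tr}F=0,\ \operatorname{Nm}F=1\}$.

Thus caps can correct any discrepancy between alternating spectra, apart from three numbers. By Lemma 3.1(d), the Betti numbers fix the degree and the trace. The norm is the source of $\tau$.

## 6 Spectra on higher-order and inter-order simplices

**Adjusting the norm.** If some reduced Betti number is nonzero, a regulator can absorb the norm.

**Lemma 6.1.** *Let $G$ be a connected unweighted graph whose clique complex is not rationally acyclic. Let $k\ge1$ be the least positive degree with a nonzero Betti number. For each rational $\theta\in(0,1)$, one can add weighted dominated vertices to $G$ so that $\operatorname{Nm}T$ is multiplied by $\theta^{(-1)^k}$.*

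**Matching all orders.** Let $\mathcal R$ be the integer span of the polynomials $P_A$ of all unweighted graphs $A$, including disconnected graphs and the empty graph. By Lemma 3.1(a), $\mathcal R$ is a ring, and the cone $A*K_1$ has spectrum polynomial $uzP_A$.

**Theorem 6.2.** *If weighted graphs $G,H$ satisfy $\beta_G=\beta_H$ and $T(G)=T(H)$, then*
$$P_{G^{(m)}}-P_{H^{(m)}}\in uz\,\mathcal R$$
*for sufficiently divisible $m$.*

So once the alternating spectra agree, the remaining discrepancy after a blow-up is a signed sum of spectra of cones. Theorem 4.1 follows by matching, in turn, the norms, the responses, the alternating spectra and the full spectra.

## 7 Conclusions

For connected clique complexes, the eigenvalues of the unnormalized Hodge Laplacians determine the Betti numbers, one torsion number in the rationally acyclic case, and no further homotopy invariant. A model that must compute any other homotopy invariant on all connected graphs needs more than these eigenvalues. Our construction uses large cliques, and we give no useful bound on its size. It leaves open the corresponding classification for complexes of bounded dimension, for triangulated manifolds, and for encodings that use eigenvectors.

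## References

1. C. Zhou, X. Wang, M. Zhang. Facilitating graph neural networks with random walk on simplicial complexes. NeurIPS, 2023. arXiv:2310.19285.
2. C. Stam, A. Hoysal, S. Krishnagopal. Higher-order positional encodings for graph representation learning. arXiv:2610.01903.
3. R. Wang, D. D. Nguyen, G.-W. Wei. Persistent spectral graph. *Int. J. Numer. Methods Biomed. Eng.* 36, 2020.
4. B. Eckmann. Harmonische Funktionen und Randwertaufgaben in einem Komplex. *Comment. Math. Helv.* 17, 1944.
5. M. Kac. Can one hear the shape of a drum? *Amer. Math. Monthly* 73, 1966.
6. L.-H. Lim. Hodge Laplacians on graphs. *SIAM Review* 62, 2020.
7. O. Knill. The McKean–Singer formula in graph theory. arXiv:1301.1408.
8. S. M. Cioabă, K. Guo, C. Ji, M. Mim. Clique complexes of strongly regular graphs, their eigenvalues, and cohomology groups. arXiv:2508.05871.
9. T. Sunada. Riemannian coverings and isospectral manifolds. *Ann. of Math.* 121, 1985.
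10. A. Bartel, A. Page. Torsion homology and regulators of isospectral manifolds. *J. Topology* 9, 2016.
11. Y. Eitan, Y. Gelberg, G. Bar-Shalom, F. Frasca, M. Bronstein, H. Maron. Topological blindspots: understanding and extending topological deep learning through the lens of expressivity. ICLR, 2025.
12. D. B. Ray, I. M. Singer. R-torsion and the Laplacian on Riemannian manifolds. *Adv. Math.* 7, 1971.
13. A. M. Duval, C. J. Klivans, J. L. Martin. Simplicial matrix-tree theorems. *Trans. AMS* 361, 2009.
14. W. Kook, V. Reiner, D. Stanton. Combinatorial Laplacians of matroid complexes. *J. AMS* 13, 2000.
15. A. M. Duval, V. Reiner. Shifted simplicial complexes are Laplacian integral. *Trans. AMS* 354, 2002.
16. R. King, T. Kohler. Gapped clique homology on weighted graphs is QMA$_1$-hard and contained in QMA. FOCS, 2024.
17. R. Hayakawa. The complexity of unweighted clique homology and persistence. arXiv:2608.02726.
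18. A. J. Schwenk. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, 1973.
19. M. Fiedler. Expressing a polynomial as the characteristic polynomial of a symmetric matrix. *Linear Algebra Appl.* 141, 1990.
20. J. Salez. Every totally real algebraic integer is a tree eigenvalue. *J. Combin. Theory Ser. B* 111, 2015.
21. J. A. Barmak, E. G. Minian. Strong homotopy types, nerves and collapses. *Discrete Comput. Geom.* 47, 2012.

## Appendix A. Hodge theory of weighted clique complexes

**Proof of Lemma 3.1.** (a) The complex $(C_\bullet,d)$ of a join is the graded tensor product of the two complexes, and its Laplacian is $\Delta\otimes1+1\otimes\Delta$. Hence $P$, $\beta$ and $\varepsilon$ are multiplicative. Writing $P=\beta+uS$, we get
$$S_{G*H}=\beta_GS_H+\beta_HS_G+uS_GS_H.$$
Set $t=-1$ and use that the link of $v\in G$ in the join is $\operatorname{lk}_G(v)*H$. This gives the formula for $T$.

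(b) If there are $f_j$ cliques on $j$ vertices, then $\operatorname{tr}(\Delta|C_j)=jf_j+(j+1)f_{j+1}$. Therefore $z\partial_zP|_{z=1}=(1+t)\,\partial_t\sum_jf_jt^j$.

(c) Let $\Lambda_v$ be the exterior algebra on the $mw_v$ copies of $v$, and let $d_v$ be exterior multiplication by their sum $s_v$. Then $d_vd_v^*+d_v^*d_v=mw_v$.

The subspace $U_v=\operatorname{span}(1,s_v)$ and its orthogonal complement $W_v$ are invariant under $d_v$ and $d_v^*$. In the normalized basis of $U_v$, the map $d_v$ has the single nonzero entry $\sqrt{mw_v}$. The space $W_v$ lies in positive degrees and has graded dimension $u^{mw_v}-u$.

The chain space of $G^{(m)}$ is the part of the graded tensor product $\bigotimes_v\Lambda_v$ in which the factors of positive degree form a clique of $G$. Its differential is $\sum_vd_v$ followed by projection to this part. Split it according to the set $\sigma$ of vertices at which the factor $W_v$ is chosen. The summand for $\sigma$ is the tensor product of $\bigotimes_{v\in\sigma}W_v$ with the complex of $\operatorname{lk}\sigma$, with weights multiplied by $m$. This proves (3).

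Modulo $u^2$, only $\sigma=\emptyset$ and $\sigma=\{v\}$ contribute. The latter contributes $-u\,\varepsilon(\operatorname{lk}v)z^{mw_v}$, which gives the first congruence.

The node Laplacian of $G^{(m)}$ acts as $mM$ on vectors that are constant on each replacement clique. A vector supported on the clique of $v$ with sum zero has the integer eigenvalue $m(w_v+M_{vv})$. This gives the second congruence.

(d) Let $b$ be the coefficient of $u$ in $\beta_G$, written as a polynomial in $u$. Applying (2) to $G^{(m)}$ and taking the coefficient of $u$ gives
$$m\operatorname{tr}T(G)=b+\deg T(G).$$
This holds for infinitely many $m$, so both sides vanish. ∎

**Proof of Lemma 3.2.** Put $w(\sigma)=\prod_{v\in\sigma}w_v$. In the orthonormal basis $\sqrt{w(\sigma)}\,\sigma$, the ordinary boundary operator has the matrix of $d^*$.

Let $I_j\subseteq Z_j\subseteq\Gamma_j$ be the lattices of integer boundaries, cycles and chains on $j$-vertex cliques. Write $[\,\cdot\,]$ for squared covolume. The boundary maps $\Gamma_{j+1}/Z_{j+1}$ isomorphically onto $I_j$, so
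$$\operatorname{Nm}S_j=\frac{[I_j][Z_{j+1}]}{[\Gamma_{j+1}]},\qquad [I_j]=\frac{|\operatorname{Tors}\tilde H_{j-1}|^2\,[Z_j]}{R_{j-1}}.$$
In the alternating product over $j$, the factors $[Z_j]$ telescope to $[Z_0]=1$. The factors $[\Gamma_j]$ contribute
$$\prod_\sigma w(\sigma)^{-(-1)^{|\sigma|}}=\prod_vw_v^{\varepsilon(\operatorname{lk}v)},$$
which cancels against the vertex terms of $T$. Finally, $\tilde H_{-1}=\tilde H_0=0$. ∎

## Appendix B. Theoretical analysis and proof

### B.1 Spectra on 0-simplices

**Proof of Lemma 5.1.** Let $\mathbf c$ be column $r$ of $M$ without its diagonal entry. Since $G$ is connected, $M^r$ is positive definite. Taking a Schur complement in (4) gives
$$-x(1+N_G)=M_{rr}-x-\mathbf c^T(M^r-x)^{-1}\mathbf c.\tag{5}$$
The right side vanishes at $x=0$ because $\det M=0$. Hence
$$N_G=\mathbf c^T(M^r)^{-1}(M^r-x)^{-1}\mathbf c=\sum_a\frac{b_a}{a-x},$$
with $\sum b_a=M_{rr}$ and $\sum ab_a=|\mathbf c|^2=wM_{rr}$. Thus $N_G\in\mathcal V_w$.

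Let $n$ be the total weight. The kernel of $M$ is spanned by the unit vector $(\sqrt{w_v/n})_v$. Comparing residues at $0$ in
$$\big((M-x)^{-1}\big)_{rr}=-\frac1{x(1+N_G)}\tag{6}$$
gives $n=w(1+N_G(0))$.

By (4), $\operatorname{div}(1+N_G)=S_1(G)-\operatorname{div}\det(M^r-x)$ lies in $\mathcal A$. Expanding $1+N_G$ at infinity and evaluating it at $0$ shows that this divisor has degree $0$, trace $\sum b_a$ and norm $1+N_G(0)$. This proves (a).

Under a wedge, $M_{rr}$ adds and $M^r$ is a direct sum. So responses add by (5), and
$$S_1(G\vee H)-S_1(G)-S_1(H)=\operatorname{div}\frac{1+N_G+N_H}{(1+N_G)(1+N_H)}.$$
The reduced Betti numbers and the $S_j$ with $j\ge2$ are additive, and $S_0=z^{w(1+N(0))}$. This proves (b).

The link of the new root is the disjoint union of the two old links, so its value of $\varepsilon$ is the sum of the old values minus $1$. All other links are unchanged. Substituting into the definition of $T$ proves (c). ∎

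One family of caps suffices for Lemma 5.2 and Theorem 5.3.

**Lemma B.1.** *Let $w,\kappa$ and finitely many $a_i,b_i$ be positive rationals with $a_i\le\kappa$. Put $\mu=1+\sum_ib_i/(a_i-x)$. Then*
$$\frac{\kappa\mu}{w-x\mu}\in\mathcal C_w.$$
*In particular, $\kappa/(w-x)\in\mathcal C_w$.*

**Proof.** Choose a positive integer $J$ such that all $J_i=a_iJ/\kappa$ are integers. Join the root to a clique $Q$ of $J$ cyclically ordered vertices, each of weight $\kappa/J$. For each $i$, and each of the $J$ cyclic shifts of an interval of length $J_i$, add a vertex of type $i$ and weight $b_i/J_i$, adjacent exactly to that interval. These vertices are dominated, and deleting them leaves a clique. So the graph is a cap.

A vertex of type $i$ has neighbors of total weight $a_i$. A vertex of $Q$ has neighbors of type $i$ of total weight $b_i$. The matrix $M$ is diagonally similar to
$$(\widetilde M\varphi)(v)=\sum_{v'\sim v}w_{v'}(\varphi(v)-\varphi(v')).$$
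Solve $(\widetilde M-x)\varphi=0$ away from the root, with $\varphi(r)=1$. The solution has value $\varphi_Q=w/(w-x\mu)$ on $Q$, and value $a_i\varphi_Q/(a_i-x)$ on vertices of type $i$. The Schur complement (5) is then
$$((\widetilde M-x)\varphi)(r)=\kappa(1-\varphi_Q)-x=-x\Big(1+\frac{\kappa\mu}{w-x\mu}\Big).\qquad∎$$

**Proof of Lemma 5.2.** Given $N\in\mathcal V_w$, choose $f=\prod_{j=1}^e(\lambda_j-x)\in\mathbb Q[x]$ whose roots include all poles of $N$, with $0<\lambda_1<\dots<\lambda_e$ and $\lambda_1<w<\lambda_e$. The elements of $\mathcal V_w$ with denominator dividing $f$ form a space of dimension at most $e-1$, since $x^{e-2}/f\notin\mathcal V_w$. It suffices to find $e-1$ independent elements of this space all of whose rational multiples lie in the group $\mathcal C_w-\mathcal C_w$.

Choose rationals $a_i\in(\lambda_i,\lambda_{i+1})$, for $1\le i<e$, with $w\prod a_i=f(0)$. A real solution exists because $\lambda_1<w<\lambda_e$. Perturbing all but one coordinate to rationals and solving for the last gives a rational solution. Put
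$$A=\prod_i(a_i-x),\qquad \mu=\frac{wA-f}{xA}.$$
Then $\mu=1+\sum_i b_i/(a_i-x)$, where interlacing gives
$$b_i=\frac{-f(a_i)}{a_i\prod_{l\ne i}(a_l-a_i)}>0.$$
Also $w-x\mu=f/A$. By Lemma B.1, all large rational multiples of $N_A=(wA-f)/(xf)$ lie in $\mathcal C_w$. Hence all its rational multiples lie in $\mathcal C_w-\mathcal C_w$.

For $1\le i\le e-2$, replace $(a_i,a_{i+1})$ by $(ca_i,a_{i+1}/c)$, with $c\ne1$ rational and close to $1$. This is another valid choice. It changes $N_A$ by a nonzero rational multiple of
$$\frac{A}{(a_i-x)(a_{i+1}-x)f}.$$
These $e-2$ functions are independent and are $O(x^{-3})$ at infinity, whereas $N_A\sim-1/x$. Together with $N_A$ they are the required $e-1$ elements. ∎

**Proof of Theorem 5.3.** By Lemma 5.1, defects have degree $0$, trace $0$ and norm $1$. For the converse we work in $\mathcal A/\mathcal D$, where each $\rho_w$ is additive on $\mathcal C_w$. We show that the class of $F$ depends only on its degree, trace and norm. All parameters below are rational. Directly from the definition,
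$$\rho_w\big(b/(w-x)\big)=0\qquad(b>0).$$

*Step 1: a quadratic relation and a cubic relation.* Let $g=x^2-\alpha x+\nu$ have distinct positive roots, and let $w$ lie between them. Put
$$s=\frac\nu w,\qquad q=\alpha-w-s=-\frac{g(w)}w>0,\qquad E_{g,w}=\frac sq\cdot\frac{\alpha-w-x}{g}.$$
Lemma B.1, with the single pair $(a_1,b_1)=(s,q)$, shows that $yE_{g,w}\in\mathcal C_w$ for all $y\ge q$. The map $y\mapsto\rho_w(yE_{g,w})$ is additive on these $y$. It therefore extends uniquely to a homomorphism
$$\psi_{g,w}:\mathbb Q\to\mathcal A/\mathcal D.$$
Since $1+qE_{g,w}=(s-x)(\alpha-x)/g$, we have
$$\psi_{g,w}(\alpha-w-s)=z^w+z^s-\operatorname{div}g.\tag{7}$$

Next suppose that
$$y\ge q,\qquad \ell-w>ys/q,\tag{8}$$
and let $f=(\ell-x)g+\nu y$. The identity $g(x)=(w-x)(\alpha-w-x)-wq$ gives
$$\frac f{(w-x)g}=1+yE_{g,w}+\frac{\ell-w-ys/q}{w-x}.$$
The last two terms lie in $\mathcal C_w$. Applying $\rho_w$ to their sum gives
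$$\psi_{g,w}(y)=\operatorname{div}f-\operatorname{div}g-z^{\ell+y}.\tag{9}$$

*Step 2: $\psi_{g,w}$ depends only on $\nu$.* The right side of (9) does not involve $w$. For two choices of $w$ and any large $y$, a large enough $\ell$ satisfies (8) for both. Hence $\psi_{g,w}=\psi_g$ is independent of $w$.

Now take two such quadratics with the same constant term $\nu$. A small interval around $\sqrt\nu$ lies between the roots of both. For $w,w'$ in this interval, subtracting two instances of (7) shows that the two homomorphisms agree on
$$(w+\nu/w)-(w'+\nu/w').$$
These numbers generate $\mathbb Q$. Indeed, fix $w'$. For each prime $p$, choosing $w$ with a large power of $p$ in its denominator gives such numbers of arbitrarily negative $p$-adic valuation. So for any $y\in\mathbb Q$, the ideal of integers $c$ with $cy$ in the generated group is contained in no $p\mathbb Z$, and it contains $1$.

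We may thus write $\psi_\nu$. Equation (7) becomes
$$\operatorname{div}g+\psi_\nu(\alpha)=z^w+z^s+\psi_\nu(w+s)=:\Theta(\nu).\tag{10}$$
The left side is independent of $w$ and the middle is independent of $\alpha$, so the value depends only on $\nu$. Taking $\alpha$ large shows that the last equality holds for all positive $w,s$ with $ws=\nu$.

*Step 3: $\psi_\nu$ is independent of $\nu$.* Write the cubic of Step 1 as $f=-x^3+e_1x^2-e_2x+e_3$. Then
$$e_1=\ell+\alpha,\qquad e_2=\nu+\alpha\ell,\qquad e_3=\nu(\ell+y).$$
By (9) and (10),
$$\operatorname{div}f+\psi_\nu(e_1)=\Theta(\nu)+z^{e_3/\nu}+\psi_\nu(e_3/\nu).\tag{11}$$

Given $\nu>\nu'>0$, we represent one cubic in two ways, both with $w=1$. Fix $\alpha>\nu+2$. For small $\eta>0$, put
$$\alpha'=\alpha+\eta,\qquad \ell=\alpha+\eta+\frac{\nu-\nu'}\eta,\qquad \ell'=\ell-\eta,\qquad e_3=(\alpha-2)\ell.$$
Set $y=e_3/\nu-\ell$ and $y'=e_3/\nu'-\ell'$. The primed and unprimed parameters give the same $e_1,e_2,e_3$.

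As $\eta\to0$ we have $\ell\to\infty$, while $q=\alpha-1-\nu>0$ and
$$\frac y\ell=\frac{\alpha-2-\nu}\nu>0,\qquad \frac{ys}{q\ell}=\frac{\alpha-2-\nu}{\alpha-1-\nu}<1.$$
The corresponding primed quantities tend to the same expressions with $\nu'$ in place of $\nu$. Hence, for small $\eta$, both parameter sets satisfy $q>0$ and (8) with strict inequalities. Note that $q>0$ means $g(1)<0$, so $1$ lies between two positive roots of $g$.

Now fix $\eta$ and $e_3$. Add the same small rational number to $\alpha,\alpha',\ell,\ell'$, and recompute $y,y'$. The two cubics remain equal and the inequalities persist, while $e_1$ runs over all rationals in an interval. By (11), $\psi_\nu-\psi_{\nu'}$ is constant on that interval. Being additive, it is zero. Write $\psi$ for the common homomorphism.

*Step 4: all degrees.* Put $\gamma=z^1+\psi(1)$ and $\vartheta(w)=z^w+\psi(w)-\gamma$. Comparing (10) for the pairs $(w,s)$ and $(ws,1)$ gives $\vartheta(ws)=\vartheta(w)+\vartheta(s)$. So
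$$\Phi(F)=(\deg F)\,\gamma+\vartheta(\operatorname{Nm}F)-\psi(\operatorname{tr}F)$$
is a homomorphism $\mathcal A\to\mathcal A/\mathcal D$ that vanishes on $\mathcal D$. Call $F$ *good* if its class equals $\Phi(F)$. The good elements form a subgroup containing $\mathcal D$, and it suffices to show that every element is good.

Each $z^w$ with $w$ rational is good. By Lemma 5.1(a), $\rho_w(yE_{g,w})$ has degree $0$, norm $1$ and trace $-y$, so it is good for $y\ge q$.

It remains to treat $\operatorname{div}f$ for $f=\prod_{j=1}^e(\lambda_j-x)\in\mathbb Q[x]$ with $e\ge2$ and $0<\lambda_1<\dots<\lambda_e$. For rationals $0<a_1<\lambda_1<a_2<\dots<a_e<\lambda_e$, write
$$\frac f{\prod_i(a_i-x)}=1+N,\qquad N=\sum_i\frac{b_i}{a_i-x},\qquad b_i=\frac{f(a_i)}{\prod_{l\ne i}(a_l-a_i)}>0.$$
Put $w=\sum a_ib_i/\sum b_i$.

These formulas extend continuously to $a_1=0$. There, letting $a_i\to\lambda_i$ for $i\ge2$ gives $b_1\to\lambda_1$ and $b_i\to0$ for $i\ge2$, so $w\to0$. We can therefore fix $a_2,\dots,a_e$ so that $0<w<a_2$ at $a_1=0$. For small $a_1>0$ we then have $a_1<w<a_2$. Comparing residues, and using the definition of $w$ at the pole $a_1$, gives
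$$N=\sum_{i\ge2}\kappa_i\,\frac{a_1+a_i-w-x}{(a_1-x)(a_i-x)},\qquad \kappa_i=\frac{b_i(a_i-a_1)}{w-a_1}.$$
As $a_1\to0$, each $\kappa_i$ has a positive limit, while $a_1a_i/w\to0$. So $\kappa_i\ge a_1a_i/w$ for small $a_1$. This says exactly that the $i$-th summand has the form $yE_{g,w}$ with $g=(a_1-x)(a_i-x)$ and $y\ge q$.

By additivity, $\rho_w(N)$ is good. It differs from $\operatorname{div}f$ by terms with rational exponents, so $\operatorname{div}f$ is good. ∎

**Corollary B.2.** *Up to terms with rational exponents, every $F\in\mathcal A$ is an integer combination of spectra $S_1(G)$ of weighted graphs.*

**Proof.** The element $F-z^{\operatorname{Nm}F}-(\deg F-1)z$ has degree $0$ and norm $1$. For rational $y>0$, the element $z^{4y}-2z^{2y}+z^y$ has degree $0$, norm $1$ and trace $y$. Adding or subtracting one of these, if necessary, makes the trace zero. Now apply Theorem 5.3 and Lemma 5.1(c). ∎

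### B.2 Spectra on higher-order and inter-order simplices

**Proof of Lemma 6.1.** For every $k$-simplex $\sigma$ of $\mathcal K(G)$, add a vertex $v_\sigma$ of weight $y_\sigma$, adjacent exactly to $\sigma$. These vertices are dominated, so homology is unchanged. Regulators below degree $k$ remain $1$.

In any cycle, the terms containing $v_\sigma$ have the form $v_\sigma\wedge c'$, where $c'$ is a reduced cycle of the simplex $\sigma$. Hence cycles of degree greater than $k$ use no new vertex. There are no new simplices of dimension above $k+1$, so the regulators above degree $k$ are unchanged.

For the same reason, every $k$-cycle has the form
$$c+\sum_\sigma x_\sigma\,\partial(v_\sigma\wedge\sigma),$$
where $c$ is a $k$-cycle of $\mathcal K(G)$. Its squared length is
$$\sum_\sigma\Big((c_\sigma+x_\sigma)^2+\frac{k+1}{y_\sigma}x_\sigma^2\Big).$$
The minimum over real $x_\sigma$ is $\sum_\sigma\xi_\sigma c_\sigma^2$, where $\xi_\sigma=(k+1)/(k+1+y_\sigma)$. Thus the new $k$-th regulator is the regulator $R(\xi)$ of $\mathcal K(G)$ for the squared lengths $\xi_\sigma$. Every rational vector $\xi$ with entries in $(0,1)$ is attainable.

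The function $R(\xi)$ is the Gram determinant of the cycle lattice divided by that of the saturation of the boundary lattice. By the Cauchy–Binet formula, both determinants are integer polynomials of degree at most one in each variable. Their ratio is homogeneous of degree $\beta_k>0$.

The equation $R(\xi)=\theta R(\mathbf 1)$ has the real solution $\xi=\theta^{1/\beta_k}\mathbf 1$. By Euler's identity, some partial derivative $\partial R/\partial\xi_\sigma$ is nonzero there. Perturb the other coordinates to rationals. The implicit function theorem gives a nearby solution $\xi_\sigma$ at which this derivative is still nonzero. It solves a nondegenerate linear equation with rational coefficients, so it is rational. Lemma 3.2 finishes the proof. ∎

We prepare Theorem 6.2 with two lemmas. Put $\mathcal R^+=\mathcal R+\mathbb Z[u,z]$.

**Lemma B.3.** *If $Q\in\mathbb Z[u,z]$ satisfies (2) and $Q|_{u=0}$ is constant, then $Q\in\mathcal R$.*

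**Proof.** Write $Q=\sum_ju^jg_j(z)$. Identity (2) says that $g_j'(1)=jg_j(1)$ for each $j$. The constant $g_0$ lies in $\mathcal R$, since $1\in\mathcal R$.

The edgeless graph on $n\ge1$ vertices has spectrum polynomial $u(z^n+n-1)-(n-1)$. The polynomials $z^n+n-1$ span $\{g\in\mathbb Z[z]:g'(1)=g(1)\}$. Hence $\mathcal R$ contains $uz$, $u(z^2+1)$ and $uI$, where $I=(z-1)^2\mathbb Z[z]$.

For $j\ge1$, the polynomials $z^{j-1}$ and $(z^2+1)^{j-1}$ generate the unit ideal of $\mathbb Z[z]$. Since $\mathcal R$ is a ring, it follows that $u^jI\subseteq\mathcal R$. Finally, $g_j-g_j(1)z^j\in I$ and $(uz)^j\in\mathcal R$, so $u^jg_j\in\mathcal R$. ∎

**Lemma B.4.** *Let $F\in\mathcal A$. For sufficiently divisible $m$,*
$$t\,u^jz^cF(z^m)\in\mathcal R^+\qquad\text{for all integers } j\ge1,\ c\ge-1.$$

**Proof.** We first show that
$$tu\,S_1(G)\in\mathcal R^+\quad\text{for every unweighted graph }G.\tag{12}$$
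If the triangles of $G$ are vertex-disjoint, then $S_2(G)$ is a multiple of $z^3$ and all higher $S_j$ vanish. In that case (12) follows from (1).

In general, orient the $e\ge1$ edges of $G$, fix a prime $p$, and let $\Gamma=\mathbb F_p^{E(G)}$. For a subspace $U\le\Gamma$, let $G_U$ be the covering graph on $V(G)\times\Gamma/U$ in which traversing an edge adds its basis vector. A triangle of $G_U$ projects to a triangle of $G$ whose signed edge vector lies in $U$. Distinct triangles have non-proportional edge vectors. So if $\dim U\le1$, all triangles of $G_U$ lie over one triangle of $G$ and are vertex-disjoint. Thus (12) holds for these $G_U$.

The node Laplacian of $G_U$ splits into blocks indexed by the characters of $\Gamma$ that are trivial on $U$. Each block depends only on its character, and the trivial character gives the node Laplacian of $G$. A nontrivial character is trivial on exactly $l=(p^{e-1}-1)/(p-1)$ lines, out of $l+p^{e-1}$ lines in total. Therefore
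$$\sum_{\dim U=1}S_1(G_U)-l\,S_1(G_{\{0\}})=p^{e-1}S_1(G).$$
Hence $p^{e-1}tuS_1(G)\in\mathcal R^+$. Taking $p=2$ and $p=3$ proves (12).

Passing to a cone adds $1$ to the eigenvalue of each node eigenvector with sum zero, and the remaining eigenvalues are integers. So $S_1(G*K_1)\equiv zS_1(G)$ modulo $\mathbb Z[z]$. Iterating and using (12), we get
$$tu\,z^cS_1(G)\in\mathcal R^+\qquad(c=0,1,2,\dots).\tag{13}$$

Choose a rational $\eta>0$ smaller than all exponents of $F$, and apply Corollary B.2 to $F'=z^{-\eta}F\in\mathcal A$. For sufficiently divisible $m$, the number $m\eta$ is a positive integer. By Lemma 3.1(c), $F'(z^m)$ is then, modulo $\mathbb Z[z]$, an integer combination of spectra $S_1$ of unweighted graphs. Since $z^cF(z^m)=z^{c+m\eta}F'(z^m)$, equation (13) proves the case $j=1$ for all $c\ge-1$.

Multiplication by $uz$ or by $u(z^2+1)$ preserves $\mathcal R^+$. The identity
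$$uz^c=u(z^2+1)\cdot z^c-uz\cdot z^{c+1}$$
now gives all $j$ by induction. ∎

**Proof of Theorem 6.2.** Put $D=P_{G^{(m)}}-P_{H^{(m)}}$. By Lemma 3.1(c), $D$ is divisible by $u^2$. It has no term with exponent $0$ in $z$, because $\beta_G=\beta_H$.

Let $\mathcal F\subset\mathcal A$ consist of the parts with irrational exponents of the spectra $S_j(\operatorname{lk}\sigma)$, for $j\ge1$ and all cliques $\sigma$ of $G$ and $H$. This finite set does not depend on $m$. For sufficiently divisible $m$, equations (1) and (3) give
$$D=Q+tu\sum_{F\in\mathcal F}Q_F\,F(z^m),\qquad Q,Q_F\in\mathbb Z[u,z].$$
The second summand has only irrational exponents, so each of the two summands is divisible by $u^2$. It follows that $Q\in u^2z\,\mathbb Z[u,z]$ and that $\sum_F(Q_F|_{u=0})F(z^m)=0$. After replacing $Q_F$ by $Q_F-Q_F|_{u=0}$, we may assume that $u$ divides every $Q_F$.

Lemma B.4 now shows that
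$$D/(uz)=P+Q',\qquad P\in\mathcal R,\quad Q'\in\mathbb Z[u,z].$$
The derivation $z\partial_z-u\partial_u$ annihilates $uz$. Since $D$ and $P$ satisfy (2), so does $Q'$. Also, $D/(uz)$ vanishes at $u=0$, and $P|_{u=0}$ is constant by (1). Hence $Q'|_{u=0}$ is constant, and Lemma B.3 gives $Q'\in\mathcal R$. ∎

### B.3 Topological expressivity of Hodge isospectra

**Proof of Theorem 4.1.** Statement 2 implies statement 3, because dismantling preserves the homotopy type.

Assume statement 3. By (1), the Hodge spectra determine $\beta$ and every $S_j$. For unit weights, $\operatorname{Nm}T=\prod_j(\operatorname{Nm}S_j)^{(-1)^j}$. In the rationally acyclic case this equals $\tau^2$ by Lemma 3.2. So statement 1 holds.

Assume statement 1. We enlarge the graphs in five steps, keeping the names $G_i$. After each step, every graph dismantles to its original. In each graph, fix an original vertex as the root. It has weight $1$.

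An *exchange at $i$* with a pair of caps $(C,C')$ of root weight $1$ wedges $C$ onto $G_i$ and $C'$ onto every other graph. It adds $N_C-N_{C'}$ to $N_{G_i}-N_{G_l}$ for each $l\ne i$, and preserves the differences among the other graphs.

Suppose in addition that the $G_l$ are pairwise compatible and that $C,C'$ are compatible. Then the $G_l$ remain compatible. By Lemma 5.1(b) and (c), the exchange adds $T(C)-T(C')$ to $T(G_i)-T(G_l)$, and adds $P_C-P_{C'}$ to $P_{G_i}-P_{G_l}$. Again the differences among the other graphs are preserved.

*Step 1: equal norms.* In the rationally acyclic case, the numbers $\operatorname{Nm}T(G_i)=\tau^2$ are already equal. Otherwise, the least positive degree $k$ with a nonzero Betti number is the same for all $i$. The norms are positive rationals, so Lemma 6.1 with suitable $\theta_i$ makes them equal.

*Step 2: equal responses.* Each $N_{G_i}-N_{G_1}$ lies in $\mathcal V_1$. By Lemma 5.2, one exchange at each $i\ge2$ makes all responses equal. The norms are unchanged. Indeed, $\operatorname{Nm}T(C)=1$ for every cap by Lemma 3.2, and every defect has norm $1$ by Lemma 5.1.

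*Step 3: equal alternating spectra.* By Lemma 3.1(d) and Step 1, $T(G_i)-T(G_1)$ has degree $0$, trace $0$ and norm $1$. By Theorem 5.3, it is an integer combination of elements $T(C)$, where the $C$ are caps with arbitrary root weights.

For such a cap $C$, let $\widehat C$ be its join with two non-adjacent vertices $r,r'$ of weight $1$, rooted at $r$. Dismantling $C$ inside $\widehat C$ leaves a path, so $\widehat C$ is a cap. Lemma 3.1(a) gives $T(\widehat C)=-T(C)$.

The response of $\widehat C$ depends only on the total weight of $C$. To see this, compute it as in Lemma B.1, where the solution $\varphi$ is now constant on $C$. Hence $\widehat C$ is compatible with $\widehat O$, where $O$ is a single vertex carrying that total weight. Also $T(\widehat O)=-T(O)=0$.

Exchanges at $i$ with $(\widehat C,\widehat O)$ or $(\widehat O,\widehat C)$ therefore change $T(G_i)-T(G_1)$ by $-T(C)$ or $T(C)$. Finitely many of them make all $T(G_i)$ equal, and the graphs stay compatible.

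*Step 4: removing the weights.* Choose $m$ for which Theorem 6.2 applies to all pairs $(G_i,G_1)$. Root $G_i^{(m)}$ at one of the $m$ copies of the old root. By the decomposition at the end of the proof of Lemma 3.1(c), the diagonal resolvent entry of its node Laplacian at the new root is
$$\frac1m\big((mM-x)^{-1}\big)_{rr}+\frac{1-1/m}{m(1+M_{rr})-x},$$
where $M$ is the node Laplacian of $G_i$. By Lemma 5.1(a) and (6), this expression does not depend on $i$. So the blow-ups are compatible, again by (6). Replace each $G_i$ by its blow-up. The graphs are now unweighted and have the same number of vertices.

*Step 5: equal spectra.* By Theorem 6.2, for each $i\ge2$ there are finite lists of unweighted graphs $A_l$ and $A_l'$ such that
$$P_{G_i}-P_{G_1}=uz\Big(\sum_lP_{A_l}-\sum_lP_{A_l'}\Big).$$
At $t=0$, the polynomial of an unweighted graph on $n$ vertices is $z^n$, and the left side vanishes. Hence the two lists have the same multiset of vertex counts. Index them so that $A_l$ and $A_l'$ both have $n_l$ vertices.

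Root the cones $A_l*K_1$ and $A_l'*K_1$ at their apexes. They are unweighted caps, and both have response $n_l/(1-x)$. Their spectrum polynomials are $uzP_{A_l}$ and $uzP_{A_l'}$. The exchanges at $i$ with the pairs $(A_l'*K_1,\ A_l*K_1)$ thus cancel $P_{G_i}-P_{G_1}$.

After doing this for all $i\ge2$, the graphs are unweighted, have the same spectrum polynomial, and dismantle to the original graphs. This is statement 2. ∎

**Proof of Corollary 4.2.** The Betti numbers and, where defined, $\tau$ are determined by the spectra, and hence so is any function of them. Conversely, two connected clique complexes that agree in these data have isospectral models by Theorem 4.1. A homotopy invariant determined by the spectra must take the same value on both. ∎

**Proof of Corollary 4.3.** For a connected complex $X$ with fundamental group $\pi$, we have $H_1(X)=H_1(\pi)$, and Hopf's exact sequence
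$$\pi_2(X)\to H_2(X)\to H_2(\pi)\to0.$$
A clique complex that is Hodge isospectral to a contractible one is connected and rationally acyclic. So the condition is necessary.

Conversely, assume the condition and let $X$ be a finite presentation complex of $\pi$. By Hopf's sequence, $H_2(X;\mathbb Q)$ has a basis represented by maps from $S^2$. Attaching 3-cells along these maps gives a rationally acyclic complex with fundamental group $\pi$. Write its value of $\tau$ as $a/b$, with positive integers $a,b$. Wedging on the simply connected Moore spaces $M(\mathbb Z/a,2)$ and $M(\mathbb Z/b,3)$ makes $\tau=1$ and preserves $\pi$. Apply Theorem 4.1 to a model of this space and the one-vertex graph. ∎
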